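# When One Spike Train Separates a Renewal Neuron from Its Stimulus

Claude

*Autonomous unpublished manuscript*

---

We study a renewal neuron whose clock runs at a rate set by an independent, unobserved, stationary and ergodic stimulus. Among models in which the stimulus is a reversible Markov process and the rate is positive, we prove that one infinitely long spike train determines both the neuron's interval distribution and the entire law of the rate, up to a common unit. Intervals and rate need only have finite means, and the stimulus may have any dimension and any speed. The same holds among rates that may vanish but are diffusive where positive. Without reversibility we prove uniqueness in two further classes: finite-state stimuli with positive rates and no absolute refractory period, and uniformly smooth rates, bounded above and below, with interval densities that start as a power law. Examples show that neither reversibility nor the restriction on silent periods can simply be dropped.

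---

A spike train is irregular for two reasons: the neuron is noisy, and the signal that drives it fluctuates. Brenner, Agam, Bialek and de Ruyter van Steveninck [1] found that the two can be told apart in the fly's H1 neuron when the signal is slow. The correlation function is then roughly a universal short-time factor multiplied by an envelope that belongs to the stimulus. Their longer account asks in general whether the effects of a stimulus can be separated at the output [2].

Without assumptions they cannot [3,4]. The positive results known to us take the neuron to be Poisson [5], use repeated presentations of one stimulus [6], or estimate a single irregularity parameter under a slowly varying rate [7]. Here we show that in broad classes of models the separation is exact. Both components may be unknown and infinite dimensional, and they may fluctuate on the same time scale.

We use the standard description of a modulated renewal neuron [6,7]. The stimulus $s(t)$ is a stationary, ergodic, jointly measurable process in a standard Borel space. It sets a rate $r_t=r(s(t))\ge0$ with mean $0<\bar r<\infty$, and hence a clock and its inverse,

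$$\Lambda(t)=\int_0^t r_u\,du,\qquad T(x)=\inf\{t:\Lambda(t)>x\}.\tag{1}$$

Independently, thresholds are laid on the $x$ axis as a stationary renewal process. Their gaps $X_k$ have a law $\mu$ on $(0,\infty)$ with finite mean and Laplace transform $\phi$. The neuron fires at the images of the thresholds under $T$.

This includes the picture of Ref. [1] in two ways. Taking for $\mu$ their universal interval law, with fixed irregularity $\gamma$, gives a universal train modulated by a stimulus. Taking $\mu=\delta_1$ and $r=f(s+n)$, with the noise $n$ counted as part of the hidden input, gives their frequency integrator itself.

Multiplying the gaps and the rate by one constant leaves the spikes unchanged. We call two models *equivalent* if, after such a change of unit, they have the same $\mu$ and their rates have the same finite-dimensional distributions.

Write $\langle\cdots\rangle$ for the stationary average and $\mathsf E F=\langle r_0F\rangle/\bar r$ for the spike-triggered one. Seen from a typical spike at $t_0=0$, the later spikes fall at $t_k=T(X_1+\dots+X_k)$ under $\mathsf E$. Their law is encoded in

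$$Z(\lambda_1,\dots,\lambda_n)=\mathsf E\exp\Big[-\sum_{k=1}^n\lambda_k(t_k-t_{k-1})\Big],\qquad \lambda_k\ge0 .\tag{2}$$

In every class considered below, $Z$ is almost surely a time average along one spike train [8]. The question is therefore whether $Z$ determines the model.

We call the rate *positive* if $r_0>0$ almost surely. We call it *diffusive* if there are measurable functions $a,b$ of the stimulus such that, for every $v\in C_c^\infty(0,\infty)$,

$$\mathcal Lv=b\,v'(r)+a\,v''(r)\tag{3}$$

is square integrable and $v(r_t)-\int_0^t\mathcal Lv(s(u))\,du$ is a continuous martingale in the filtration of $s$. A diffusive rate may vanish for long periods. By Itô's formula, $\max(0,s)$ and its square root are examples when $s$ is an Ornstein–Uhlenbeck process.

**Theorem 1.** *Suppose that two models have the same $Z$ and that both stimuli are reversible Markov processes, possibly on different spaces. The models are equivalent if any one of the following holds:*

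*(a) both rates are positive;*

*(b) both rates are diffusive;*

*(c) the two laws $\mu$ are the same.*

Reversibility, or detailed balance, holds for stationary one-dimensional diffusions, overdamped motion in a confining potential in any dimension, channel gating at equilibrium, and independent combinations of these. Nothing beyond a finite mean is asked of $\mu$. Alternatively, reversibility can be traded for a condition on short intervals.

**Theorem 2.** *Two models with the same $Z$ are also equivalent in each of the following cases.*

*(a) Both stimuli are irreducible finite-state Markov chains, both rates are positive, and neither neuron has an absolute refractory period: each $\mu$ charges every interval $(0,\epsilon)$.*

*(b) Both rates have continuously differentiable paths, with $1/C\le r_t\le C$ and $|\dot r_t|\le C$ for some constant $C$. Each $\mu$ has a continuous density on some interval $(0,x_0)$, with*

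$$p(x)=\alpha x^{\kappa-1}\,[1+\beta x+o(x)]\quad\text{as }x\to0,\tag{4}$$

*where $\alpha,\kappa>0$ and $\beta$ are unknown and may differ between the models.*

The interval law of Ref. [1] is admissible in Theorem 1 and in Theorem 2(a). Theorem 2(b) admits all gamma laws and needs no Markov property.

Both proofs use one preliminary fact. Lebesgue's differentiation theorem, Fubini's theorem and stationarity show that, for every integrable $h$,

$$\frac1t\int_0^t|h(s(u))-h(s(0))|\,du\to0\quad\text{almost surely as }t\downarrow0 .\tag{5}$$

In particular, $T(0)=0$ under $\mathsf E$. Moreover, the law of $T$ under $\mathsf E$ determines the law of the rate. It gives the law of $\Lambda$ under $\mathsf E$, time averages then give the stationary law of the increments of $\Lambda$, and $r_t=\Lambda'(t+)$ almost surely for each $t$.

*Proof of Theorem 1.* A note in Ref. [1] compares the spike train to a spin chain. We make each interval one site of the chain and recover its transfer operators from the correlation functions, in the manner of Osterwalder and Schrader [9]. Recovering a reversible generator from a known monotone function of it is a familiar device [10]. The new difficulty is that the function, here $\phi$, is also unknown.

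Let $\pi$ be the law of $s(0)$ divided by $\bar r$. Let $\mathcal H=L^2(r\pi)$, with inner product $(g,h)$, so that the constant $1$ is a unit vector. For $\lambda\ge0$ and $z>0$ define

$$R_{\lambda,z}h(\sigma)=\Big\langle\int_0^\infty e^{-\lambda t-z\Lambda(t)}\,r_t\,h(s(t))\,dt\ \Big|\ s(0)=\sigma\Big\rangle .\tag{6}$$

The formula also makes sense at silent states, where $r(\sigma)=0$. The operator preserves positivity, satisfies $zR_{\lambda,z}1\le1$, and is symmetric on $\mathcal H$ by time reversal. Hence $\|zR_{\lambda,z}\|\le1$. The Markov property gives $R_{\lambda,z}-R_{\lambda,z'}=(z'-z)R_{\lambda,z}R_{\lambda,z'}$.

As $\nu\to\infty$ we have the strong limits

$$\nu R_{\lambda,\nu}\to I,\qquad \nu R_{\nu,\nu}\to\frac{r}{1+r}.\tag{7}$$

To see this, take $h$ bounded and a path with $r_0>0$. The integral over $t\le M/\nu$ is evaluated in the limit by applying Eq. (5) to $r$ and $rh$. The rest contributes at most $\|h\|_\infty e^{-\nu\Lambda(M/\nu)}$, which tends to $\|h\|_\infty e^{-Mr_0}$. Let $M\to\infty$, and then use bounded convergence and the density of bounded functions.

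By the first limit, $R_{\lambda,z}=(z+A_\lambda)^{-1}$ for a self-adjoint operator $A_\lambda\ge0$ [11]. The second limit then reads $(1+A_\lambda/\lambda)^{-1}\to(1+1/r)^{-1}$. Polynomial approximation gives

$$\eta(A_\lambda/\lambda)\to\eta(1/r)\quad\text{strongly as }\lambda\to\infty\tag{8}$$

for every continuous $\eta$ on $[0,\infty]$.

These operators describe the clock. With $y_k=x_1+\dots+x_k$ and $y_0=0$,

$$\mathsf E\prod_{k=1}^n e^{-\lambda_k[T(y_k)-T(y_{k-1})]}=\big(1,\;e^{-x_1A_{\lambda_1}}\cdots e^{-x_nA_{\lambda_n}}1\big).\tag{9}$$

Indeed, multiply both sides by $e^{-\sum z_kx_k}$ and integrate over all $x_k>0$. On the left, substitute $y_k=\Lambda(u_k)$ and apply the Markov property at the times $u_k$. Both sides become $(1,R_{\lambda_1,z_1}\cdots R_{\lambda_n,z_n}1)$. Thus Eq. (9) holds almost everywhere, and by right continuity it holds everywhere. Averaging over the gaps gives

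$$Z(\lambda_1,\dots,\lambda_n)=(1,\;P_{\lambda_1}\cdots P_{\lambda_n}1),\qquad P_\lambda=\phi(A_\lambda).\tag{10}$$

We also need the dependence on $\lambda$. Writing $R_\lambda=R_{\lambda,1}$, we have for nonnegative $g,h\in\mathcal H$

$$\big(g,(R_\lambda-R_{\lambda'})h\big)=(\lambda'-\lambda)\int R_\lambda g\;R_{\lambda'}h\;d\pi ,\tag{11}$$

where the integral includes the silent states. To verify this, insert

$$e^{-\lambda t}-e^{-\lambda't}=(\lambda'-\lambda)\int_0^te^{-\lambda u-\lambda'(t-u)}\,du$$

into Eq. (6) and condition on $s(u)$. The future gives $R_{\lambda'}h$, and the reversed past gives $R_\lambda g$. Taking $g=h$ and $\lambda=0$, and using $R_0h\ge R_{\lambda'}h$, shows that $R_{\lambda'}h\in L^2(\pi)$ for $\lambda'>0$. The identity extends to signed $g,h$ by linearity.

Suppose that $g$ and $h$ are eigenvectors of $A_\lambda$ and $A_{\lambda'}$ with the same eigenvalue, where $\lambda\ne\lambda'$ are positive. The left side of Eq. (11) vanishes, so $R_\lambda g$ and $R_{\lambda'}h$ are nonzero orthogonal elements of $L^2(\pi)$. This space is separable, and therefore

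$$\text{each }x\ge0\text{ is an eigenvalue of }A_\lambda\text{ for at most countably many }\lambda>0.\tag{12}$$

Now compare the two models, marking the second with tildes. Let $\mathcal H_0$ be the closed span of the vectors $P_{\lambda_1}\cdots P_{\lambda_n}1$, $n\ge0$. Because the $P_\lambda$ are self-adjoint, all inner products of these vectors are values of $Z$. There is therefore a unitary map from $\mathcal H_0$ onto $\tilde{\mathcal H}_0$ that takes $1$ to $1$ and $P_\lambda$ to $\tilde P_\lambda$. We use it to identify the two spaces.

The function $\phi$ is a decreasing homeomorphism of $[0,\infty)$ onto $(0,1]$. Since $\mathcal H_0$ reduces $P_\lambda$, it reduces $A_\lambda$, and by Eq. (8) it reduces multiplication by $r$. On $\mathcal H_0$ we obtain

$$\tilde A_\lambda=\psi(A_\lambda)\quad\text{for all }\lambda\ge0,\qquad \psi=\tilde\phi^{-1}\circ\phi .\tag{13}$$

Here $\psi$ is an increasing homeomorphism of $[0,\infty)$, real analytic on $(0,\infty)$. If $\psi$ is the identity, then $\mu=\tilde\mu$, and Eq. (9) shows that $T$ and $\tilde T$ have the same law. This proves (c). For (a) and (b) it remains to show that $\psi$ is the identity after a change of unit.

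We first find its slope at infinity. Let $Y_\lambda$ be a random variable whose law is the spectral measure of $A_\lambda$ in the vector $1$. By Eqs. (8) and (13), $Y_\lambda/\lambda$ and $\psi(Y_\lambda)/\lambda$ converge in law to $1/r_0$ and $1/\tilde r_0$ under their spike-triggered measures. Choose a level in $(0,1)$ at which both limiting quantile functions are continuous. The corresponding quantile $y_\lambda$ of $Y_\lambda$ satisfies

$$y_\lambda/\lambda\to q,\qquad\psi(y_\lambda)/\lambda\to\tilde q,\qquad 0<q,\tilde q<\infty .\tag{14}$$

Every large $x$ lies between the values of $y_\lambda$ at $\lambda=(1\pm\epsilon)x/q$. Since $\psi$ is increasing, it follows that $\psi(x)/x\to c=\tilde q/q$.

Multiplying the gaps and rate of the second model by $c$ divides $\tilde A_\lambda$ by $c$, so we may assume $c=1$. Then $\chi(x)=\psi(x)-x$ satisfies

$$\sup_{x\ge0}\frac{|\chi(x)|}{x+\lambda}\to0\quad\text{as }\lambda\to\infty .\tag{15}$$

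This supremum bounds the norm of $(1+\tilde A_\lambda/\lambda)^{-1}-(1+A_\lambda/\lambda)^{-1}$ on $\mathcal H_0$. By Eq. (8), $r$ and $\tilde r$ are therefore the same operator on $\mathcal H_0$.

If $\chi$ were not identically zero, analyticity would make its zero set countable. By (12), $\chi(A_\lambda)$ would then be injective for some $\lambda>0$. It thus suffices to exhibit a nonzero vector in the kernel of $\chi(A_\lambda)$ for every $\lambda>0$.

In case (a) this vector is $1$. Use Eq. (11) with $g=1$ and first parameter zero, noting that $R_01=1$. For every $h$ in the domain of $A_\lambda$ it gives

$$(1,A_\lambda h)=\lambda\int h\,d\pi=\lambda\lim_{\epsilon\downarrow0}\big((r+\epsilon)^{-1}1,\;h\big).\tag{16}$$

The second equality uses positivity of the rate and $h\in L^2(\pi)$. For $h\in\mathcal H_0$ in both domains, the last expression is the same in the two models, so $(1,\chi(A_\lambda)h)=0$. Choose $h=(\chi\,\mathbb 1_{[0,M]})(A_\lambda)1$ and let $M\to\infty$. We find $\chi(Y_\lambda)=0$ almost surely, which says that $\chi(A_\lambda)1=0$.

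In case (b), let $v\in C_c^\infty(0,\infty)$. Write $v$ also for the vector $v(r)1\in\mathcal H_0$, which is common to both models. Integrating the martingale in Eq. (3) against $e^{-\lambda t-\Lambda(t)}$ gives $v=R_\lambda[v+(\lambda v-\mathcal Lv)/r]$. Here we have used that $v$ and $\mathcal Lv$ vanish wherever $r$ is near zero. Thus

$$A_\lambda v=Dv+\lambda v/r,\qquad Dv=-(bv'+av'')/r,\tag{17}$$

and $Dv\in\mathcal H_0$. The same holds with tildes, so

$$Bv:=\tilde Dv-Dv=\chi(A_\lambda)v$$

is independent of $\lambda$. Apply the bounded operator $\chi(A_\lambda)(A_\lambda+\lambda)^{-1}$ to the identity $(A_\lambda+\lambda)v=Dv+\lambda(1+1/r)v$. The result is

$$Bv=\chi(A_\lambda)(A_\lambda+\lambda)^{-1}Dv+\lambda(A_\lambda+\lambda)^{-1}B[(1+1/r)v].$$

As $\lambda\to\infty$, the first term vanishes by Eq. (15), and the second tends to $r(1+r)^{-1}B[(1+1/r)v]$. Replacing $v$ by $rv$, we conclude that $B(rv)=rBv$. In other words, the vector

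$$Jv:=D(rv)-rDv=-(bv+2av')/r$$

is the same in both models. But $J$ determines $D$, since direct substitution gives

$$Dv=J(v')-\tfrac12\big[J(rv'')-rJ(v'')\big].$$

Hence $\chi(A_\lambda)v=Bv=0$. Choosing $v$ so that $v(r)$ is nonzero in $\mathcal H$ completes the proof. ∎

Theorem 1(c) bears directly on the frequency integrator of Ref. [1], where the fine structure of the $f/I$ curve is regarded as hidden by the noise. Hold the signal $s$ constant, and let $n$ be a function of any ergodic reversible Markov process. Provided the mean frequency is finite and nonzero, the spike train determines the whole law of $f(s+n(t))$. This is so however short the noise correlation time is compared with an interval.

For example, let $n$ be a finite sum of independent centered Ornstein–Uhlenbeck processes with total variance one. Let $f$ be continuous, nondecreasing and nonconstant. The one-point law of the frequency gives $f(s+\cdot)$ by matching quantiles with the Gaussian. The two-point law gives the probability that $n(0)$ and $n(t)$ both exceed a known level, which is strictly increasing in their correlation. One spike train thus determines both the $f/I$ curve, in units of the noise, and the noise spectrum.

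*Proof of Theorem 2.* In both cases $x/C\le T(x)\le Cx$ for some $C$. We first show that $Z$ and the law of $T$ together determine $\mu$. The argument relates two exponential decay rates, as in Ref. [12].

Put $L_\lambda(x)=\mathsf Ee^{-\lambda T(x)}$, and let $\theta(\lambda)$ be the supremum of those $\theta$ for which $\int_0^\infty e^{\theta x}L_\lambda(x)\,dx$ is finite. The bounds on $T$ give $\lambda/C\le\theta(\lambda)\le C\lambda$ and $|\theta(\lambda)-\theta(\lambda')|\le C|\lambda-\lambda'|$. Hence $\theta(\lambda)$ takes every positive value. For $\theta>0$,

$$\sum_{n\ge0}\phi(\theta)^{-n}\,\mathsf Ee^{-\lambda t_n}=\int e^{\theta x}L_\lambda(x)\,U_\theta(dx),$$

where $U_\theta$ is the renewal measure of the law $e^{-\theta x}\mu(dx)/\phi(\theta)$. By the renewal theorem, the $U_\theta$-masses of intervals of a fixed large length are bounded above and away from zero. Also, $\log L_\lambda$ is Lipschitz. The series therefore converges for $\theta<\theta(\lambda)$ and diverges for $\theta>\theta(\lambda)$, so

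$$\phi(\theta(\lambda))=\limsup_{n\to\infty}\big(\mathsf Ee^{-\lambda t_n}\big)^{1/n}.\tag{18}$$

This determines $\phi$. It remains to show that $T$ and $\tilde T$ have the same law after a change of unit.

In case (a), let $Q$ be the generator of the chain, $G$ the diagonal matrix $1/r$, and $A_\lambda=G(\lambda-Q)$. Equations (9) and (10) hold with the same proof. By Gershgorin's theorem, the eigenvalues of $A_\lambda$ stay within a fixed distance of those of $\lambda G$.

Since $\mu$ charges every interval $(0,\epsilon)$, the probability measures proportional to $ye^{-xy}\mu(dy)$ concentrate at zero as $x\to\infty$, and remain concentrated there under any fixed exponential weight. Consequently

$$\phi'(x+w)/\phi'(x)\to1\quad\text{uniformly for bounded complex }w.\tag{19}$$

For large $\lambda$ we therefore have $\operatorname{Re}\phi'<0$ on a half-strip containing the spectrum of $A_\lambda$. The half-strip is convex, so $\phi$ is injective on it [13], and $A_\lambda$ is a polynomial in $P_\lambda$. It follows that $A_0$ and $G$ belong to the algebra generated by the $P_\lambda$ and the identity. The same holds for the second model.

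Take the complex span of the vectors $P_{\lambda_1}\cdots P_{\lambda_n}1$. Divide it by the subspace of vectors $h$ for which every $(1,P_{\lambda_1}\cdots P_{\lambda_m}h)$, $m\ge0$, vanishes. Whether a linear combination of the spanning vectors is zero in this quotient $V$ depends only on $Z$. The two models thus share $V$, the operators $P_\lambda$ on it, the vector $1$ and the functional $(1,\cdot)$ [14].

On $V$ and for large $\lambda$, the matrices $A_\lambda$ and $\tilde A_\lambda$ are polynomials in the same matrix, so they commute. Their leading coefficients $G$ and $\tilde G$ then commute too, and both are diagonalizable with positive eigenvalues.

Let $(q,\tilde q)$ be a joint eigenvalue of $(G,\tilde G)$. Simultaneous unitary triangularization shows that $(A_\lambda,\tilde A_\lambda)$ has joint eigenvalues $(\zeta_\lambda,\tilde\zeta_\lambda)$ with $\zeta_\lambda/\lambda\to q$ and $\tilde\zeta_\lambda/\lambda\to\tilde q$. They have bounded imaginary parts and satisfy $\phi(\zeta_\lambda)=\tilde\phi(\tilde\zeta_\lambda)$. By Eq. (19), for large $\lambda$ we have $\operatorname{Re}\phi(\zeta_\lambda)=\phi(y_\lambda)$ with $|y_\lambda-\operatorname{Re}\zeta_\lambda|\le1$, and likewise with tildes. So Eq. (14) holds for $\psi=\tilde\phi^{-1}\circ\phi$, and $\tilde q/q=\lim\psi(x)/x$.

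This ratio is the same for every joint eigenvalue. After a change of unit, therefore, $\tilde G=G$ on $V$. The difference $B=\tilde A_\lambda-A_\lambda$ is then independent of $\lambda$. It commutes with $A_\lambda$ for all large $\lambda$, hence with $A_0$ and $G$, and hence with every $P_\lambda$. Since $A_01=\tilde A_01=0$, we have $B1=0$, and so $B=0$ on $V$. Equation (9) now gives equality of the laws of $T$ and $\tilde T$.

In case (b) we use tight bursts to read the rate, extending the classical moment argument for Poisson neurons [5]. Where all the intervals are short, $(t_1,\dots,t_n)$ has the continuous density $\mathsf EW$, with

$$W=\prod_{k=1}^n r_{t_k}\,p\big(\Lambda(t_k)-\Lambda(t_{k-1})\big).$$

These densities agree in the two models. The case $n=1$, $t_1\to0$ gives $\kappa=\tilde\kappa$, and a change of unit makes $\alpha=\tilde\alpha$.

For each $k=0,\dots,n$, insert $m_k$ further spikes at $t_k+\epsilon,\dots,t_k+m_k\epsilon$. Divide the resulting density by $(\alpha\epsilon^{\kappa-1})^{\sum m_k}$ and let $\epsilon\to0$. By bounded convergence the limit is $\mathsf E[W\prod_k r_{t_k}^{\kappa m_k}]$. The Weierstrass theorem then shows that $\mathsf E[W\,F(r_{t_0},\dots,r_{t_n})]$ agrees in the two models for every continuous $F$ on $(0,\infty)^{n+1}$.

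Now fix $t$, take $t_k=k\Delta$ with $\Delta=t/n$, and put

$$\ell_k=\tfrac12\Delta\,(r_{t_{k-1}}+r_{t_k}),\qquad W_0=\prod_{k=1}^n r_{t_k}\,\alpha\,\ell_k^{\kappa-1}e^{\tilde\beta\ell_k}.$$

Since $W_0$ is a positive continuous function of the sampled rates, $\mathsf E[FW/W_0]$ also agrees in the two models.

The trapezoid rule gives $|\Lambda(t_k)-\Lambda(t_{k-1})-\ell_k|\le\Delta^2\omega(\Delta)$. Here $\omega$ is the modulus of continuity of $\dot r$ on $[0,t]$, which is uniformly bounded and tends to zero on each path. By Eq. (4), as $n\to\infty$ the ratio $W/W_0$ converges boundedly to $e^{(\beta-\tilde\beta)\Lambda(t)}$ in the first model and to $1$ in the second. Therefore

$$\mathsf E\big[F\,e^{(\beta-\tilde\beta)\Lambda(t)}\big]=\tilde{\mathsf E}F$$

for every continuous function $F$ of the rates at finitely many rational multiples of $t$ in $[0,t]$. Taking $F=1$ forces $\beta=\tilde\beta$. The two rates then have the same spike-triggered law, and so do $T$ and $\tilde T$. ∎

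Three examples show what can happen outside these classes. First, let a reversible two-state stimulus flip at unit rate between $r=1$ and $r=0$. Then $T$ has independent increments, and

$$Z(\lambda_1,\dots,\lambda_n)=\prod_k\phi\Big(\lambda_k+\frac{\lambda_k}{1+\lambda_k}\Big).$$

This is a renewal train, which a different neuron produces at constant rate. For Poisson neurons the phenomenon goes back to Kingman [3]. Abrupt silences can thus be attributed either to the cell or to its input, and some restriction such as (a) or (b) is needed in Theorem 1.

Second, reversibility cannot be removed from Theorem 1(a). Let $E_k$ be unit exponential variables and $V_k$ uniform variables on $(0,1)$, all independent. For $0<u<1$, let $q_u$ be the quantile function of the beta law with parameters $(u,1-u)$. These laws increase stochastically with $u$, so $q_u(V_k)$ rises from $0$ to $1$, smoothly for $u\in(0,1)$.

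Consider the Markov stimulus with state $(u,E_k,V_k)$ in which $u$ advances at speed

$$r=\big[1+E_k\,\partial_uq_u(V_k)\big]^{-1}\in(0,1].$$

When $u$ reaches $1$, it resets to $0$ and the next pair $(E_{k+1},V_{k+1})$ is drawn. Cycles have mean length $2$, so the process has a stationary ergodic version. Weighting its stationary law by $r$ makes $u$ uniform and independent of the pair, which then has its original law.

Drive the noiseless neuron $\mu=\delta_1$ at this rate. It fires each time $u$ returns to its initial value, with intervals

$$1+E_k[1-q_u(V_k)]+E_{k+1}\,q_u(V_{k+1}).$$

By the beta–gamma identity, $E_kq_u(V_k)$ and $E_k[1-q_u(V_k)]$ are independent gamma variables of shapes $u$ and $1-u$. The intervals are therefore independent, each distributed as one plus a unit exponential. A noiseless neuron with a fluctuating positive rate has exactly imitated a noisy neuron with a constant one.

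Third, take $\mu=\delta_1$ and $r_t=1+\tfrac12\cos 2\pi(t+U)$, with $U$ uniform on $(0,1)$. All intervals equal one, as they do at constant unit rate. Some condition on $\mu$ is therefore needed in Theorem 2(b).

In conclusion, the division of a spike train into an intrinsic part and a stimulus-dependent part does not require a separation of time scales. For a renewal neuron with a reversible Markov input and a positive rate, the spikes alone fix both parts, and the same is true within each of the other classes above. The reversible hypothesis can also be tested. By Eq. (10), the covariance of $e^{-\lambda(t_1-t_0)}$ and $e^{-\lambda(t_{n+2}-t_{n+1})}$ has the form $(h,P_0^nh)$ with $0\le P_0\le1$, so it must be completely monotone in $n$.

These are uniqueness theorems for infinite recordings, and they give no bound on the number of spikes needed for a given accuracy. They also leave open the case of a general smooth stimulus driving a neuron whose interval density, like that of Ref. [1], vanishes faster than every power at zero.

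---

[1] N. Brenner, O. Agam, W. Bialek and R. de Ruyter van Steveninck, *Universal statistical behavior of neural spike trains*, Phys. Rev. Lett. **81**, 4000 (1998).

[2] N. Brenner, O. Agam, W. Bialek and R. de Ruyter van Steveninck, *Statistical properties of spike trains: universal and stimulus-dependent aspects*, arXiv:physics/9902061, Sec. I.

[3] J. F. C. Kingman, *On doubly stochastic Poisson processes*, Proc. Cambridge Philos. Soc. **60**, 923 (1964).

[4] A. Amarasingham, S. Geman and M. T. Harrison, *Ambiguity and nonidentifiability in the statistical analysis of neural codes*, Proc. Natl. Acad. Sci. USA **112**, 6455 (2015).

[5] J. Grandell, *Doubly Stochastic Poisson Processes* (Springer, 1976). For finite-state modulation see T. Rydén, J. Appl. Probab. **33**, 640 (1996).

[6] D. S. Reich, J. D. Victor and B. W. Knight, J. Neurosci. **18**, 10090 (1998); M. P. Nawrot *et al.*, J. Neurosci. Methods **169**, 374 (2008).

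[7] K. Miura, M. Okada and S. Amari, Neural Comput. **18**, 2359 (2006); C. Aghamohammadi, C. Chandrasekaran and T. A. Engel, *A doubly stochastic renewal framework for partitioning spiking variability*, Nat. Commun. **16**, 8656 (2025).

[8] Campbell's formula for the thresholds, followed by the substitution $dx=r_t\,dt$, identifies $\mathsf E$ with the Palm average. The interval sequence following the first spike of the stationary train has a law absolutely continuous with respect to the Palm law. It therefore suffices that the Palm sequence be ergodic. In Theorem 1, the ergodic theorem gives $zR_{0,z}h\to(1,h)1$ as $z\to0$ for bounded $h$, so the kernel of $A_0$ consists of the constants. Then $P_0^n$ converges strongly to the projection on the constants, and Eq. (10) shows that the intervals are mixing. In Theorem 2, shifting the stimulus by $T(x)$ is a time change of an ergodic flow, so it is an ergodic flow preserving $\mathsf E$. The support of $\mu$ generates a dense subgroup of the line, and ergodicity follows from the random ergodic theorem: S. Kakutani, Proc. Second Berkeley Symposium, p. 247 (1951).

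[9] K. Osterwalder and R. Schrader, Commun. Math. Phys. **31**, 83 (1973).

[10] L. P. Hansen and J. A. Scheinkman, Econometrica **63**, 767 (1995). For random sampling see J. Chorowski and M. Trabs, Stoch. Process. Appl. **126**, 2976 (2016). In those works the Markov state and the sampling times are observed.

[11] Let $R_z$, $z>0$, be symmetric operators satisfying the resolvent equation, with $\|zR_z\|\le1$ and $zR_z\to I$ strongly as $z\to\infty$. Then they form the resolvent of a unique nonnegative self-adjoint operator. See M. Fukushima, Y. Oshima and M. Takeda, *Dirichlet Forms and Symmetric Markov Processes* (de Gruyter, 1994), Sec. 1.3. Time changes of the kind used in Eq. (6) are treated there in Chap. 6.

[12] P. W. Glynn and W. Whitt, *Large deviations behavior of counting processes and their inverses*, Queueing Systems **17**, 107 (1994).

[13] Injectivity of the transform of the gap law, as a criterion against aliasing, goes back to H. S. Shapiro and R. A. Silverman, *Alias-free sampling of random noise*, J. SIAM **8**, 225 (1960).

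[14] This quotient is the minimal linear representation of M. P. Schützenberger, Information and Control **4**, 245 (1961).
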